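\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathds{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{P^\star_{\mathrm{s}}}
\newcommand{\Pc}{P^\star_{\mathrm{c}}}
\newcommand{\Pf}{P^\star_{\mathrm{f}}}
\newcommand{\es}{e_{\mathrm{s}}}
\newcommand{\ec}{e_{\mathrm{c}}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{theo*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Duality without rate loss]{Duality without rate loss between source coding with non-orthogonal quantum side information and c-q channel coding}
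\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Hanson, Datta and Hsieh, extending a theorem of Ahlswede and Dueck, related source coding with quantum side information to classical-quantum channel coding, at a cost of order $\log n$ bits in blocklength $n$. We remove this cost whenever no two states of the side information are orthogonal. For an i.i.d.\ source, the optimal error probability with $L$ bins equals, up to a factor independent of $n$ and $L$, that of the best family of $L$ channel codes with prescribed total numbers of codewords of each type. For the uniform source on a type class $T$, with type bounded away from the point masses, any constant composition code with $M$ messages yields a source code with $\lceil |T|/M\rceil$ bins and at most a constant times its error probability. This last statement can fail if orthogonal states are allowed. For arbitrary side information, we prove a duality of the success probabilities with no rate loss, which answers a question of the same authors.
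\end{abstract}
\maketitle

\section{Introduction}

A duality between two coding problems is most valuable where neither problem has been solved, since it carries every future advance on one of them over to the other. Data compression with side information at the decoder \cite{SW} and channel coding form such a pair. A compression scheme sorts the source sequences into bins, and it works well if each bin is a good code for the channel that produces the side information.

For linear codes the correspondence is very close, because the cosets of a linear code partition the space \cite{Wyner,CHJLY}. Ahlswede and Dueck \cite{AD} treated arbitrary codes by covering a type class with permuted copies of one code, using a lemma of Ahlswede \cite{Ahl}. They obtained a relation between the optimal error exponents of the two problems. Chen et al.\ \cite{CHJL} later found its variable-rate counterpart.

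Cheng, Hanson, Datta and Hsieh \cite{CHDH} extended the relation to quantum side information and classical-quantum (c-q) channels. For a source with distribution $P$, their main theorem has the form
\begin{equation}\label{eq:intro}
\es(n,R)\approx\min_Q\big[D(Q\|P)+\ec(n,H(Q)-R,Q)\big],
\end{equation}
where $\es$ is the exponent of source coding and $\ec$ that of channel coding with codewords of type $Q$. They asked whether the strong converse exponents obey an operational duality too. Since then, the error exponents have been determined between capacity and the critical rate \cite{Renes,LY,CL1}. At general rates they remain unknown, and \eqref{eq:intro} is, to our knowledge, still the sharpest comparison of the two tasks.

The approximation in \eqref{eq:intro} hides a polynomial factor in the error probability and a shift of order $(\log n)/n$ in the rate. The shift is the more serious defect, since one does not know how fast $\ec(n,\cdot,Q)$ can vary. Part of it is built into the covering method. A type class $T$ has room for $|T|/M$ codes of size $M$, but the covering lemma uses $\log|T|$ times as many.

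We replace the cover by an exact partition. Suppose that no two states of the side information are orthogonal. This holds for an open dense set of channels, and the states may be pure. Write $\Ps$ and $\Pc$ for the optimal source and channel error probabilities. For the uniform source on $T=T_Q^n$, with $Q$ bounded away from the point masses, we prove
\[
\eta\,\Pc\big(n,\lceil(1-\eta)|T|/L\rceil,Q\big)\le \Ps(n,L,Q)\le K\,\Pc\big(n,\lceil|T|/L\rceil,Q\big)
\]
for every number $L$ of bins and every $\eta\in(0,1)$, with $K$ independent of $n$ and $L$. For an i.i.d.\ source $p$, a bin may mix several types. The dual object is then a family of $L$ channel codes, constrained only in the total number of codewords of each type. Its optimal error probability $\Pf$ satisfies
\[
\Pf(p,L)\le\Ps(p,L)\le K\,\Pf(p,L).
\]
These bounds hold at every rate and every blocklength. They appear to be new even for classical side information. Under the same assumption, \eqref{eq:intro} becomes an identity for lower limits at every rate $0<R<\log|\cX|$, where $\cX$ is the source alphabet.

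With no assumption on the side information, we also prove the operational strong converse duality asked for in \cite{CHDH}. Its asymptotic form was known through entropic formulas \cite{CHJL,CHDH,CHDH2,MO}.

The error bounds rest on two lemmas. The first says that codes of the right total size and of minimum distance at least $57$ can be permuted and slightly displaced so that they tile the space. Its proof draws on multiscale matching, as in Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, and on the idea of summing flows over scales and then rounding, as in Marks and Unger \cite{MU}. The second says that such a displacement costs only a constant factor in error probability. Its proof builds a decoder from a Gram matrix, a method that goes back to \cite{HJSWW}. Related dimension-free bounds compare an error probability with a sum of pairwise errors \cite{CL2,LL}. We need a comparison with the error of the original code, which can be exponentially smaller than that sum.

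Section~\ref{sec:tasks} defines the tasks. Section~\ref{sec:op} contains the main results, and Section~\ref{sec:asym} their asymptotic form. Section~\ref{sec:disc} discusses limitations. The two lemmas are proved in Appendix~\ref{sec:app}.

\section{The information-theoretic tasks}\label{sec:tasks}

Let $\cX$ be an alphabet of size $d\ge2$, and let $\{\rho^x\}_{x\in\cX}$ be states on a separable Hilbert space $\cH$. They serve both as side information and as outputs of the channel $x\mapsto\rho^x$. Put $\rho^{\bx}=\rho^{x_1}\otimes\dots\otimes\rho^{x_n}$ and
\[
\lambda:=\min_{x,y\in\cX}\Tr\big[\sqrt{\rho^x}\sqrt{\rho^y}\big]\in[0,1].
\]
Thus $\lambda>0$ exactly when no two of the states are orthogonal.

Logarithms are natural. We write $\cP_n$ for the set of types of length $n$, and $T_Q^n$ for the class of sequences of type $Q$. We use the standard bounds \cite{CK}
\begin{equation}\label{eq:types}
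|\cP_n|\le(n+1)^{d-1},\qquad
(n+1)^{-d}\le |T_Q^n|\,\e^{-nH(Q)}=P^n(T_Q^n)\,\e^{nD(Q\|P)}\le1,
\end{equation}
where $P$ is any distribution of full support. A permutation $\pi$ of the positions acts on $\cH^{\otimes n}$ by a unitary $V_\pi$, and $\rho^{\pi\bx}=V_\pi\rho^{\bx}V_\pi^\dagger$.

\subsection{Source coding with quantum side information}

A source is a distribution $p$ with support $\Omega\subset\cX^n$. A code with $L$ bins consists of a map $\Omega\to\{1,\dots,L\}$ and, for each bin, a measurement on $\cH^{\otimes n}$ that guesses $\bx$ from $\rho^{\bx}$. Let $\Ps(p,L)$ be the infimum of the average error probability over such codes. We consider two kinds of source, and attach parameters $\beta$ and $\tau$ to each.

\begin{enumerate}
\item[(i)] \textbf{The i.i.d.\ case.} Here $p=P^n$, where $P$ has full support, and $\Omega=\cX^n$. We set $\beta=\max_xP(x)/\min_xP(x)$ and $\tau=1$, and also write $\Ps(n,L)$ for $\Ps(p,L)$.
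\item[(ii)] \textbf{The constant type case.} Here $p$ is uniform on $\Omega=T_Q^n$. We set $\beta=1$ and $\tau=1-\max_xQ(x)$, and also write $\Ps(n,L,Q)$. Note that $\tau\ge1/n$ unless $\Omega$ is a single sequence.
\end{enumerate}
In both cases $p$ is permutation invariant, and $p(\by)\le\beta^kp(\bx)$ for $\bx,\by\in\Omega$ at Hamming distance $k$. The error exponent and the strong converse exponent are
\[
\es(n,R)=-\tfrac1n\log\Ps(n,\lceil\e^{nR}\rceil),\qquad
sc_{\mathrm s}(n,R)=-\tfrac1n\log\big(1-\Ps(n,\lceil\e^{nR}\rceil)\big),
\]
and $\es(n,R,Q)$ is defined likewise.

\subsection{Classical-quantum channel coding}

A channel code has a finite, possibly empty, set of messages $m$, codewords $\bu_m\in\cX^n$ that need not be distinct, and a decoder $\Lambda_m\ge0$ with $\sum_m\Lambda_m\le\one$. The error probability of $m$ is $\eps_m=\Tr[\rho^{\bu_m}(\one-\Lambda_m)]$. Allowing an incomplete measurement changes no optimal value, and it lets us delete messages without affecting the others.

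Let $\Pc(n,M,Q)$ be the infimum of $\frac1M\sum_m\eps_m$ over codes with $M$ messages and codewords in $T_Q^n$. For real $r$, set
\[
\ec(n,r,Q)=-\tfrac1n\log\Pc(n,\lceil\e^{nr}\rceil,Q),\qquad
sc_{\mathrm c}(n,r,Q)=-\tfrac1n\log\big(1-\Pc(n,\lceil\e^{nr}\rceil,Q)\big).
\]
By deleting the worst messages, or adding messages that are never decoded, we see that
\begin{equation}\label{eq:mono}
\Pc(n,M,Q)\quad\text{and}\quad M\big(1-\Pc(n,M,Q)\big)\quad\text{are nondecreasing in }M.
\end{equation}

An \emph{$L$-family} for the source $p$ is a list of $L$ channel codes with codewords in $\Omega$ such that, for each type class $T\subset\Omega$, exactly $|T|$ messages in the whole list have their codeword in $T$. Its error probability is
\[
\sum_m p(\bu_m)\,\eps_m,
\]
where $m$ runs over the messages of all the codes. In other words, a type class $T$ is chosen with probability $p(T)$, a uniformly random message of that type is sent, and the receiver knows which code is in use. The codes are designed separately and may overlap or coincide. Let $\Pf(p,L)$ be the infimum of the error probability over $L$-families.

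\section{Operational duality}\label{sec:op}

We first recall the result to be improved, up to the convention for rounding code sizes.

\begin{theo*}[Cheng, Hanson, Datta and Hsieh {\cite[Theorems 3.1 and 3.2]{CHDH}}]
Let $\delta_n=\frac1n\log(2n\log d+1)$ and $\delta_n'=\frac{d+1}n\log(n+1)$. Then
\begin{align*}
\es(n,R+\delta_n+\delta_n')&\ge\min_{Q\in\cP_n}\big[D(Q\|P)+\ec(n,H(Q)-R,Q)\big]-\delta_n',\\
\es(n,R)&\le\min_{Q\in\cP_n}\big[D(Q\|P)+\ec(n,H(Q)-R-\delta_n',Q)\big]+\delta_n'.
\end{align*}
For a fixed type and $R\ge\delta_n$,
\[
\ec(n,H(Q)-R+\delta_n,Q)-\tfrac1n\le\es(n,R,Q)\le\ec(n,H(Q)-R-\delta_n',Q)+\tfrac1n\log(1+\tfrac1n).
\]
\end{theo*}

In our main theorem the same $L$ appears on both sides, and the error probabilities agree up to a constant.

\begin{theo}[Duality without rate loss]\label{thm:iid}
Assume $\lambda>0$, and let $p=P^n$ with $P$ of full support. There is a constant $K=K(d,\lambda,\beta)$ such that, for all $n,L\ge1$,
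\begin{equation}\label{eq:main}
\Pf(p,L)\le\Ps(p,L)\le K\,\Pf(p,L).
\end{equation}
In particular, the quantity $F_n(L):=\sum_{Q\in\cP_n}P^n(T_Q^n)\,\Pc(n,\lceil|T_Q^n|/L\rceil,Q)$ satisfies
\begin{equation}\label{eq:F}
\Ps(n,L)\ge\tfrac12F_n(2L),\qquad \Ps(n,|\cP_n|L)\le K\,F_n(L).
\end{equation}
\end{theo}

\begin{theo}[Duality without rate loss at fixed type]\label{thm:type}
Assume $\lambda>0$. There is a constant $K=K(d,\lambda)$ with the following property. Let $n,L\ge1$, and let $p$ be uniform on $T=T_Q^n$, where $\tau=1-\max_xQ(x)>0$. Then
\begin{equation}\label{eq:mainQ}
\Pf(p,L)\le\Ps(n,L,Q)\le K\tau^{-114}\,\Pf(p,L).
\end{equation}
In particular, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:single}
\eta\,\Pc\big(n,\lceil(1-\eta)|T|/L\rceil,Q\big)\le\Ps(n,L,Q)\le K\tau^{-114}\,\Pc\big(n,\lceil|T|/L\rceil,Q\big).
\end{equation}
\end{theo}

\begin{remark}
In the logarithm of the code size, the two i.i.d.\ bounds of \cite{CHDH} are about $(2d+3)\log n$ apart, and the two fixed type bounds about $(d+2)\log n$ apart. The gap is zero in \eqref{eq:main} and \eqref{eq:mainQ}, and an arbitrarily small constant in \eqref{eq:single}. In \eqref{eq:F} it is $\log(2|\cP_n|)$, essentially the cost of naming the type. Our lower bounds on $\Ps$ are a careful form of the counting in \cite{AD,CHDH}. The new content is in the upper bounds.
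\end{remark}

For success probabilities, no assumption on the channel is needed.

\begin{theo}[Strong converse duality]\label{thm:sc}
For arbitrary side information, either kind of source, and all $n,L\ge1$,
\begin{equation}\label{eq:sc1}
(1-\e^{-1})\big(1-\Pf(p,L)\big)\le1-\Ps(p,L)\le1-\Pf(p,L).
\end{equation}
For every $Q\in\cP_n$, with $M=\lceil|T_Q^n|/L\rceil$,
\begin{equation}\label{eq:sc2}
(1-\e^{-1})\big(1-\Pc(n,M,Q)\big)\le1-\Ps(n,L,Q)\le2\big(1-\Pc(n,M,Q)\big).
\end{equation}
For an i.i.d.\ source and every $R\ge0$,
\begin{equation}\label{eq:sc3}
\Big|sc_{\mathrm s}(n,R)-\min_{Q\in\cP_n}\big[D(Q\|P)+sc_{\mathrm c}(n,H(Q)-R,Q)\big]\Big|\le\frac{2d\log(n+1)+\log4}{n}.
\end{equation}
\end{theo}

The upper bounds of Theorems~\ref{thm:iid} and~\ref{thm:type} are proved in Section~\ref{sec:sfromc}, and their lower bounds in Section~\ref{sec:cfroms}. Section~\ref{sec:sc} proves Theorem~\ref{thm:sc}. Section~\ref{sec:orth} shows that Theorem~\ref{thm:type} can fail when $\lambda=0$.

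\subsection{From channel codes to source codes}\label{sec:sfromc}

We are given an $L$-family, and want each of its codes to become one bin. If the codes are permuted independently at random, every sequence receives one codeword on average, but some receive several and others none. We correct this by moving codewords. Most moves will alter only the first few letters, and a late letter will be altered rarely. Accordingly, for $\kappa\ge1$ we price a move by
\[
\omega(\bx,\by):=\prod_{j:\,x_j\ne y_j}\kappa j^2 .
\]
The first lemma says that an exact tiling can be had at a bounded average price.

\begin{lemm}[Tiling lemma]\label{lem:tile}
Let $\Omega$ and $\tau>0$ be as in case \textup{(i)} or \textup{(ii)}. Let $\cU_1,\dots,\cU_s\subset\Omega$ be sets, each of minimum Hamming distance at least $57$, such that $\sum_i|\cU_i\cap T|=|T|$ for every type class $T\subset\Omega$. Put $I=\{(i,\bu):\bu\in\cU_i\}$ and let $c:I\to[0,\infty)$. Then there are permutations $\pi_1,\dots,\pi_s$ of the positions and a bijection $\varphi:I\to\Omega$ such that
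\[
\sum_{(i,\bu)\in I}c(i,\bu)\,\omega\big(\pi_i\bu,\varphi(i,\bu)\big)\le K_1\tau^{-114}\sum_{(i,\bu)\in I}c(i,\bu),
\]
where $K_1$ depends only on $d$ and $\kappa$.
\end{lemm}

The second lemma converts prices into error probabilities. Each message is charged for the errors that it suffers and for those that it causes.

\begin{lemm}[Stability lemma]\label{lem:stab}
Assume $\lambda>0$, let $\beta\ge1$, and put $\kappa=\beta d^2\lambda^{-4}$. Given a channel code $(\bu_m,\Lambda_m)_m$ and weights $p_m\ge0$, define
\begin{equation}\label{eq:charge}
c_m:=p_m\eps_m+\sum_{k\ne m}p_k\Tr[\rho^{\bu_k}\Lambda_m],\qquad\text{so that}\qquad\sum_mc_m\le2\sum_mp_m\eps_m .
\end{equation}
Let $\bv_m\in\cX^n$, let $J_m$ be the set of positions where $\bv_m$ and $\bu_m$ differ, and let $0\le q_m\le\beta^{|J_m|}p_m$. Let $\nu\ge0$ be a function on subsets of $\{1,\dots,n\}$ with $\sum_J\nu(J)\le1$ and $\nu(J_m)>0$ for all $m$. Then some decoder $(\Lambda'_m)_m$ satisfies
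\[
\sum_mq_m\Tr[\rho^{\bv_m}(\one-\Lambda'_m)]\le8\sum_m\frac{\kappa^{|J_m|}}{\nu(J_m)}\,c_m .
\]
\end{lemm}

Now fix $\kappa=\beta d^2\lambda^{-4}$, and take an $L$-family with error probability $\eps$. Write $p_m=p(\bu_m)$. The source code is built in three steps.

\begin{enumerate}
\item \emph{Setting aside close pairs.} In each code, choose a maximal collection of disjoint pairs of messages whose codewords are at distance at most $56$. Call these messages \emph{crowded}. The other codewords of the code are at mutual distance at least $57$.

Let $\psi_{\bx}$ be the canonical purification of $\rho^{\bx}$, so that $\langle\psi_{\bx}|\psi_{\by}\rangle=\prod_j\Tr[\sqrt{\rho^{x_j}}\sqrt{\rho^{y_j}}]$. For a chosen pair $m,k$, inserting $\one=(\one-\Lambda_m)+\Lambda_m$ and using the Cauchy--Schwarz inequality gives
\[
\lambda^{56}\le\langle\psi_{\bu_m}|\psi_{\bu_k}\rangle\le\sqrt{\eps_m}+\sqrt{\eps_k}.
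\]
Hence $\eps_m+\eps_k\ge\lambda^{112}/2$, and
\[
p_m+p_k\le2\beta^{56}\min\{p_m,p_k\}\le4\kappa^{56}(p_m\eps_m+p_k\eps_k).
\]
The crowded messages therefore have total weight at most $4\kappa^{56}\eps$.

\item \emph{Tiling.} We apply Lemma~\ref{lem:tile} with one set for the uncrowded codewords of each code, and one singleton for each crowded message. An uncrowded message gets the charge \eqref{eq:charge}, computed in its code with the crowded messages deleted. A crowded message gets $c_m=p_m$. We obtain a permutation $\pi_m$ for each message, common to the uncrowded messages of any one code, and a bijection $m\mapsto\bv_m$ from the set of all messages onto $\Omega$, with
\begin{equation}\label{eq:price}
\sum_mc_m\,\omega(\pi_m\bu_m,\bv_m)\le K_1\tau^{-114}(2+4\kappa^{56})\,\eps .
\end{equation}
The source encoder maps $\bv_m$ to the index of the code that contains $m$. It uses $L$ bins.

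\item \emph{Decoding.} Fix a bin, and let $\pi$ be the permutation of its uncrowded messages. The code $(\pi\bu_m,V_\pi\Lambda_mV_\pi^\dagger)$ on these messages has the same charges as before. Apply Lemma~\ref{lem:stab} to it, with $q_m=p(\bv_m)$ and $\nu(J)=\frac14\prod_{j\in J}j^{-2}$. This $\nu$ is admissible because $\prod_{j\ge1}(1+j^{-2})<4$. With the resulting decoder, the uncrowded messages of the bin contribute at most $32\sum c_m\,\omega(\pi\bu_m,\bv_m)$ to the error probability. A crowded message is never decoded, and contributes $p(\bv_m)\le c_m\,\omega(\pi_m\bu_m,\bv_m)$.
\end{enumerate}

The error probability of the source code is thus at most $32$ times the right side of \eqref{eq:price}. This proves the upper bounds in \eqref{eq:main} and \eqref{eq:mainQ}.

To pass to constant composition codes, take $L$ copies of a code of type $Q$ with $\lceil|T_Q^n|/L\rceil$ messages. Delete the worst messages until $|T_Q^n|$ remain in total, which does not increase the average error. In the constant type case this shows that
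\begin{equation}\label{eq:copies}
\Pf(p,L)\le\Pc\big(n,\lceil|T_Q^n|/L\rceil,Q\big).
\end{equation}
In the i.i.d.\ case, doing so for every type gives $\Pf(p,|\cP_n|L)\le F_n(L)$. The upper bounds in \eqref{eq:F} and \eqref{eq:single} follow.

\subsection{From source codes to channel codes}\label{sec:cfroms}

The bins of a source code, with their measurements, form an $L$-family with the same error probability. Hence $\Pf(p,L)\le\Ps(p,L)$ for arbitrary side information.

Next, take an $L$-family and a type class $T=T_Q^n\subset\Omega$, and put $M=\lceil(1-\eta)|T|/L\rceil$. Let $N_z$ be the number of messages of type $Q$ in the $z$th code. The codes with $N_z<M$ hold at most $L(M-1)<(1-\eta)|T|$ such messages, so the other codes hold at least $\eta|T|$. In each of the latter, the messages of type $Q$ have average error at least $\Pc(n,M,Q)$, by \eqref{eq:mono}. Summing over the types gives
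\[
\Pf(p,L)\ge\eta\sum_{Q\in\cP_n}p(T_Q^n)\,\Pc\big(n,\lceil(1-\eta)|T_Q^n|/L\rceil,Q\big).
\]
This yields the lower bound in \eqref{eq:single} and, with $\eta=\frac12$, the one in \eqref{eq:F}. Theorems~\ref{thm:iid} and~\ref{thm:type} are proved. \qed

\subsection{Strong converse duality}\label{sec:sc}

For success probabilities it is enough to cover a constant fraction of the sequences, so no codeword has to move. The factor $1-\e^{-1}$ arises as it usually does in randomized rounding; compare \cite{BF}.

Take an $L$-family with error probability $\eps$. Let $s_z(\bx)$ be the sum of $\Tr[\rho^{\bx}\Lambda_m]$ over the messages $m$ of the $z$th code with $\bu_m=\bx$. Choose independent uniform permutations $\pi_1,\dots,\pi_L$. The encoder sends an index $z$ that maximizes $s_z(\pi_z^{-1}\bx)$. The decoder applies $V_{\pi_z}^\dagger$, decodes a message $m$ of the $z$th code, and outputs $\pi_z\bu_m$. It succeeds with probability $\max_zs_z(\pi_z^{-1}\bx)$.

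Fix $\bx$ and $t\ge0$, and put $\mu_t=\sum_z\Pr[s_z(\pi_z^{-1}\bx)>t]$. The counting condition on the family gives $\mu_t\le1$. By independence,
\[
\Pr\big[\max_zs_z(\pi_z^{-1}\bx)>t\big]\ge1-\e^{-\mu_t}\ge(1-\e^{-1})\mu_t .
\]
Integrate over $t$ and average over $\bx$. The expected success probability is at least
\[
(1-\e^{-1})\sum_z\sum_{\bx}p(\bx)s_z(\bx)=(1-\e^{-1})(1-\eps).
\]
Some choice of permutations does at least this well. Together with $\Pf\le\Ps$, this proves \eqref{eq:sc1}.

The lower bound in \eqref{eq:sc2} now follows from \eqref{eq:copies}, which holds for every channel. Write $S(M)=1-\Pc(n,M,Q)$. By \eqref{eq:mono}, the success probabilities in a bin of size $N_z\ge1$ sum to at most $\max\{N_z,M\}S(M)\le(N_z+M-1)S(M)$. Since $L(M-1)<|T_Q^n|$, summing over the bins gives the upper bound in \eqref{eq:sc2}.

Finally, let $L=\lceil\e^{nR}\rceil$. An i.i.d.\ code restricts to each type class, and a code for one type class extends to $\cX^n$. So $1-\Ps(n,L)$ lies between the maximum and the sum over $Q$ of $P^n(T_Q^n)(1-\Ps(n,L,Q))$. By \eqref{eq:types}, the size $M'=\lceil\e^{n(H(Q)-R)}\rceil$ satisfies $M\le M'\le2(n+1)^dM$. Hence \eqref{eq:mono} gives $S(M')\le S(M)\le2(n+1)^dS(M')$. Combining these facts with \eqref{eq:sc2} and \eqref{eq:types} proves \eqref{eq:sc3}. \qed

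\subsection{Orthogonal side information}\label{sec:orth}

\begin{prop}\label{prop:orth}
There is a classical channel with five inputs and $\lambda=0$ such that, for every $n\ge6$, some $Q\in\cP_n$ with $\tau\ge\frac13$ satisfies
\[
\Pc(n,|T_Q^n|/10,Q)=0<\Ps(n,10,Q).
\]
\end{prop}

\begin{proof}
Take the inputs $0,1,*,a,b$. Let $\rho^0,\rho^1,\rho^a,\rho^b$ be orthogonal pure states, and let $\rho^*=\frac12(\rho^0+\rho^1)$. Let $Q$ prescribe one $0$, one $1$ and four stars, with the other letters split as evenly as possible between $a$ and $b$. Sequences with different patterns of $a$'s and $b$'s have orthogonal outputs.

The $30$ sequences with a given pattern correspond to the arcs $(i,j)$ of the complete directed graph on six points, where $i$ is the position of $0$ and $j$ that of $1$. Two of them have orthogonal outputs exactly when the head of one arc is the tail of the other. In a pairwise orthogonal set, the tails are distinct and so are the heads. Each arc therefore has at most one successor and one predecessor in the set. So the set has at most three elements, with equality exactly for a directed triangle.

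One triangle for each pattern gives an error-free channel code of size $|T_Q^n|/10$. An error-free source code with ten bins would partition the $30$ arcs into directed triangles. Such a partition is a Mendelsohn triple system of order six, and none exists \cite{Men}. The infimum defining $\Ps$ is attained in finite dimension, so it is positive.
\end{proof}

\section{Asymptotic duality}\label{sec:asym}

In \cite[Remark 3.3]{CHDH}, an identity between the limiting exponents at fixed type is deduced from an assumption of equicontinuity. When $\lambda>0$, the upper and lower limits satisfy this identity without that assumption.

\begin{theo}\label{thm:asym}
Assume $\lambda>0$. For $r>0$ and a distribution $Q$, the quantities
\[
\underline{e}_{\mathrm c}(r,Q):=\liminf_n\ec(n,r_n,Q_n),\qquad\overline{e}_{\mathrm c}(r,Q):=\limsup_n\ec(n,r_n,Q_n)
\]
are the same for all sequences $r_n\to r$ and $Q_n\to Q$ with $Q_n\in\cP_n$. If $0<R<H(Q)$, then
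\begin{equation}\label{eq:asymQ}
\begin{aligned}
\liminf_n\es(n,R,Q_n)&=\underline{e}_{\mathrm c}(H(Q)-R,Q),\\
\limsup_n\es(n,R,Q_n)&=\overline{e}_{\mathrm c}(H(Q)-R,Q).
\end{aligned}
\end{equation}
For an i.i.d.\ source and every $0<R<\log d$,
\begin{equation}\label{eq:asym}
\liminf_n\es(n,R)=\inf_{Q:\,H(Q)>R}\big[D(Q\|P)+\underline{e}_{\mathrm c}(H(Q)-R,Q)\big].
\end{equation}
\end{theo}

The proof compares nearby blocklengths, a device familiar from the study of minimum distance \cite{Manin} and also used in \cite{CHJL}. Put $\zeta(\eta)=h_2(2\eta)+2\eta\log(d^2\lambda^{-4})$, where $h_2$ is the binary entropy. Then $\zeta(\eta)\to0$ as $\eta\to0$.

\begin{lemm}\label{lem:conv}
Assume $\lambda>0$. Let $0<\eta\le\frac14$, $n'\le n$, $Q\in\cP_n$ and $Q'\in\cP_{n'}$, with $\|nQ-n'Q'\|_1\le\eta n$. Then $\Pc(n',M,Q')\le16\,\e^{n\zeta(\eta)}\Pc(n,M,Q)$ for every $M$.
\end{lemm}

\begin{proof}
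Note that $n-n'\le\eta n$. In each codeword of type $Q$, overwrite the last $n-n'$ letters by a fixed letter. The letter counts of the first $n'$ positions are within $2\eta n$ of $n'Q'$ in $\ell_1$ norm, so at most $\eta n$ changes give them type $Q'$. Apply Lemma~\ref{lem:stab} with $\beta=1$, uniform weights, and $\nu$ uniform on the sets of size at most $2\eta n$. There are at most $\e^{nh_2(2\eta)}$ such sets. The last $n-n'$ outputs no longer depend on the message, so the receiver can prepare them locally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Let $(r_n,Q_n)$ and $(r'_n,Q'_n)$ both tend to $(r,Q)$, and set $n'=\lfloor(1-\eta/2)n\rfloor$. For large $n$ we have $n'r'_{n'}\le nr_n$ and $\|nQ_n-n'Q'_{n'}\|_1\le\eta n$. Lemma~\ref{lem:conv} and \eqref{eq:mono} give
\[
\ec(n',r'_{n'},Q'_{n'})\ge\tfrac{n'}n\,\ec(n',r'_{n'},Q'_{n'})\ge\ec(n,r_n,Q_n)-\zeta(\eta)-o(1).
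\]
The index $n'$ runs through all large integers. Letting $\eta\to0$ and then exchanging the two sequences proves the first claim. Equation \eqref{eq:asymQ} follows from \eqref{eq:single} with $\eta=\frac12$, since both code sizes there have rate tending to $H(Q)-R$.

The inequality ``$\le$'' in \eqref{eq:asym} follows from the first bound in \eqref{eq:F}, on keeping a single type $Q_n\to Q$. For the reverse inequality, use the second bound in \eqref{eq:F} with $L=\lfloor\e^{nR}/|\cP_n|\rfloor$, and take the largest term of $F_n(L)$. This gives types $Q_n$ and rates $r_n=H(Q_n)-R+o(1)$ with
\[
\es(n,R)\ge D(Q_n\|P)+\ec(n,r_n,Q_n)-o(1).
\]
Pass to a subsequence along which $\es(n,R)$ tends to its lower limit and $Q_n\to Q$. If $H(Q)>R$, the first claim finishes the proof. If $H(Q)<R$, the code eventually has one message, and the right side is infinite.

If $H(Q)=R$, then since $R<\log d$ we can choose $Q''$ with $H(Q'')>R$ and $\|Q''-Q\|_1<\eta$. Take types $Q''_n\to Q''$. Lemma~\ref{lem:conv} with $n'=n$, together with \eqref{eq:mono}, gives
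\[
\ec(n,r_n,Q_n)\ge\ec(n,H(Q'')-R,Q''_n)-\zeta(\eta)-o(1).
\]
Now let $\eta\to0$ and use the continuity of $D(\cdot\|P)$.
\end{proof}

\section{Discussion}\label{sec:disc}

A source code is a family of channel codes that must also partition the space. We have shown that this requirement costs no rate and only a constant factor in error probability, provided that the side information is non-orthogonal and the source is i.i.d.\ or has a type bounded away from the point masses. The constant does not depend on the dimension of $\cH$. No knowledge of the optimal codes is needed, so the comparison also covers the rates at which the reliability function is unknown.

Several limitations remain. The constants are very large, and the construction is not computationally efficient. For i.i.d.\ sources the lossless statement uses codes of mixed composition, and the constant composition bounds \eqref{eq:F} still pay for the type. Finally, Proposition~\ref{prop:orth} rules out the exact bound \eqref{eq:single} for general side information. It leaves open whether a constant factor in the number of bins would always suffice.

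\appendix
\section{Remaining proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:tile}}

Choose the $\pi_i$ independently and uniformly, and place a token for $(i,\bu)$ at $\pi_i\bu$. Let $g(\bx)$ be the number of tokens at $\bx$. The counting assumption gives $\E g(\bx)=1$ and $\sum_{\bx}g(\bx)=|\Omega|$.

For $0\le w\le n$, the \emph{cell of level $w$} containing $\bx$ is
\[
C_w(\bx)=\{\by\in\Omega:y_j=x_j\text{ for all }j>w\}.
\]
A cell of level $w\ge1$ splits into at most $d$ cells of level $w-1$, its children. Let $g_w(\bx)$ be the average of $g$ on $C_w(\bx)$, so that $g_0=g$ and $g_n=1$. For a cell $C$, let $\omega(C)$ be the largest price of a move within $C$.

Define a symmetric Markov kernel $\Gamma_w$ on $\Omega$ as follows. In case (i), it replaces the $w$th letter by a uniformly random letter. In case (ii), it exchanges the $w$th letter with the letter at a uniformly random position in $\{1,\dots,w\}$. In both cases it stays in the cell of level $w$, and lands in each child with probability proportional to the size of that child. Hence $\Gamma_wg_{w-1}=g_w$. One step of $\Gamma_w$ has price at most $\kappa^2w^4$.

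Put $\gamma_w=\frac14w^{-6}$. A cell of level $w\ge1$ is \emph{balanced} if $|g_{w-1}-1|\le\gamma_w$ throughout it. Cells of level $0$ count as unbalanced. Let $h(\bx)$ be the largest $w$ for which $C_w(\bx)$ is unbalanced, and put $C_*(\bx)=C_{h(\bx)}(\bx)$. The function $h$ is constant on $C_*(\bx)$, so these cells partition $\Omega$.

\medskip
\emph{Step 1: a bijection for fixed permutations.} We move each token twice at random. First, a token at $\bx$ jumps to a uniform point of $C_*(\bx)$. The expected number of tokens at $\by$ is then $\tilde g(\by)=g_{h(\by)}(\by)$. We have $\tilde g\ge\frac34$, because either $h(\by)=n$ or the cell of the next level is balanced.

For $1\le w\le n$, define
\[
f_w=(g_{w-1}-1+\gamma_w)\,1_{\{h<w\}} .
\]
Then $0\le f_w\le2\gamma_w$, so $\sum_wf_w<\frac34\le\tilde g$. In the second move, a token at $\by$ takes one step of $\Gamma_w$ with probability $f_w(\by)/\tilde g(\by)$. These alternatives are mutually exclusive, and with the remaining probability the token stays. The set $\{h<w\}$ is a union of cells of level $w$, so
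\[
\Gamma_wf_w-f_w=(g_w-g_{w-1})\,1_{\{h<w\}} .
\]
The expected number of tokens at each point after both moves is therefore
\[
\tilde g+\sum_w(\Gamma_wf_w-f_w)=g_h+\sum_{w>h}(g_w-g_{w-1})=1 .
\]
Thus the laws of the final positions form a doubly stochastic matrix on $I\times\Omega$.

From any starting point, the second move has expected price at most $1+\sum_w\frac23w^{-6}\kappa^2w^4\le3\kappa^2$. The price of two successive moves is at most the product of their prices. By Birkhoff's theorem, a doubly stochastic matrix is a mixture of bijections. So some bijection $\varphi$ satisfies
\[
\sum_{(i,\bu)}c(i,\bu)\,\omega\big(\pi_i\bu,\varphi(i,\bu)\big)\le3\kappa^2\sum_{(i,\bu)}c(i,\bu)\,\omega\big(C_*(\pi_i\bu)\big).
\]
It remains to show, for each token and $\bx=\pi_i\bu$, that $\E\,\omega(C_*(\bx))=O(\tau^{-114})$. Implied constants depend only on $d$ and $\kappa$. We start from
\begin{equation}\label{eq:sumw}
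\E\,\omega(C_*(\bx))\le1+\sum_{w=1}^n\E\big[\omega(C_w(\bx))\,1_{\{C_w(\bx)\text{ unbalanced}\}}\big].
\end{equation}

\medskip
\emph{Step 2: thin cells.} In case (ii), call a cell of level $w$ \emph{thin} if one letter occupies at least $w-14$ of the first $w$ positions. In case (i), no cell is called thin. Two sequences in a thin cell differ in at most $28$ positions, so the price of the cell is at most $(\kappa w^2)^{28}$.

The sequence $\bx$ is uniform on $T_Q^n$. The count of a given letter in its first $w$ positions is hypergeometric, with mean at most $(1-\tau)w$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, it exceeds its mean by $tw$ or more with probability at most $\e^{-2t^2w}$. For $w\ge28/\tau$, the cell $C_w(\bx)$ is therefore thin with probability at most $d\,\e^{-\tau^2w/2}$. Thin cells contribute to \eqref{eq:sumw} at most
\[
\kappa^{28}\Big(\sum_{w<28/\tau}w^{56}+d\sum_{w\ge1}w^{56}\e^{-\tau^2w/2}\Big)=O(\tau^{-114}).
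\]

\medskip
\emph{Step 3: the other cells.} For large $w$, put $\theta_w=\binom{\lceil(w-1)/d\rceil}{14}^{-1}=O(w^{-14})$. Choose $w_0=w_0(d)$ so that, for all $w\ge w_0$, this number is defined and
\[
\theta_w\le\gamma_w/2,\qquad\gamma_w^2/(9\theta_w)\ge w^{3/2}.
\]
Every cell of level $w$ has price at most $(\kappa w^2)^w$, so the levels below $w_0$ contribute $O(1)$.

Let $w\ge w_0$, and let $C'$ be a child of a cell of level $w$ that is not thin. We claim that each $\by\in C'$ is within distance $28$ of at least $1/\theta_w$ points of $C'$. In case (i), alter any $14$ of the first $w-1$ letters. In case (ii), the most frequent letter in the first $w-1$ positions occupies at least $\lceil(w-1)/d\rceil$ of them, and at most $w-15$. Fix $14$ of these $w-1$ positions that hold other letters, and exchange them with any $14$ that hold the most frequent one. Different choices give different sequences, which proves the claim.

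The balls of radius $28$ around the points of $\pi_k\cU_k$ are disjoint. Hence
\[
\xi_k:=|\pi_k\cU_k\cap C'|/|C'|\in[0,\theta_w].
\]
The value of $g_{w-1}$ on $C'$ is $\sum_k\xi_k$, and $\sum_k\E\xi_k=1$ for every fixed $C'$.

Now condition on $\pi_i$. This fixes $C_w(\bx)$, its children, and whether it is thin. Suppose it is not, and let $C'$ be a child. Both $\xi_i$ and $1-\sum_{k\ne i}\E\xi_k$ lie in $[0,\theta_w]$, so
\[
\Big|\sum_k\xi_k-1\Big|\le\frac{\gamma_w}2+\Big|\sum_{k\ne i}(\xi_k-\E\xi_k)\Big|.
\]
The terms of the last sum are independent and bounded by $\theta_w$, and their total variance is at most $\theta_w$. By Bernstein's inequality, the sum exceeds $\gamma_w/2$ in modulus with probability at most
\[
2\exp\Big(-\frac{\gamma_w^2/4}{2\theta_w+\theta_w\gamma_w/3}\Big)\le2\,\e^{-\gamma_w^2/(9\theta_w)}\le2\,\e^{-w^{3/2}}.
\]
After a union bound over the children, these cells contribute to \eqref{eq:sumw} at most
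\[
\sum_{w\ge w_0}2d\,\e^{-w^{3/2}}(\kappa w^2)^w=O(1).
\]
This proves the bound on $\E\,\omega(C_*(\bx))$. Some choice of the permutations does at least as well as the average, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Put $A_m=\sqrt{q_m\rho^{\bv_m}}$ and $\mathcal K=\bigoplus_m\cH^{\otimes n}$. Let $A:\mathcal K\to\cH^{\otimes n}$ be the block row $(A_m)_m$, and let $D=\bigoplus_mA_m$. The Gram matrix $A^\dagger A$ has blocks $A_mA_k$. Write $\Sigma=\sum_m\kappa^{|J_m|}c_m/\nu(J_m)$.

\medskip
\emph{Step 1: a decoder from the Gram matrix.} Suppose that
\begin{equation}\label{eq:gram}
A^\dagger A=D^2+DY+Y^\dagger D+Z .
\end{equation}
We claim that some decoder has weighted error at most $4\|Y\|_2^2+2\|Z\|_1$.

The Powers--St{\o}rmer inequality \cite{PS} states that $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$ for positive trace class operators. Since $|A|^2-|D+Y|^2=Z-Y^\dagger Y$, it gives
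\[
\big\||A|-|D+Y|\big\|_2^2\le\|Z\|_1+\|Y\|_2^2 .
\]
Take polar decompositions $A=W_1|A|$ and $D+Y=W_2|D+Y|$. After enlarging the target space of $W_2$ to $\mathcal K\oplus\mathcal K$, we may assume that $W_2$ is an isometry. Then $W=W_2W_1^\dagger$ is a contraction, it is isometric on the range of $A$, and $WA=W_2|A|$. Therefore
\[
\|WA-D\|_2^2\le\Big(\big\||A|-|D+Y|\big\|_2+\|Y\|_2\Big)^2\le4\|Y\|_2^2+2\|Z\|_1 .
\]
Let $E_m$ project onto the $m$th summand of the original space $\mathcal K$, and put $\Lambda'_m=W^\dagger E_mW$. These operators form a decoder, and
\[
q_m\Tr[\rho^{\bv_m}(\one-\Lambda'_m)]=\|(\one-E_m)WA_m\|_2^2 .
\]
Since $\one-E_m$ annihilates the $m$th block column of $D$, this is at most the squared norm of the $m$th block column of $WA-D$. Summing over $m$ proves the claim.

It remains to arrange \eqref{eq:gram} with $\|Y\|_2^2\le\Sigma$ and $\|Z\|_1\le2\Sigma$.

\medskip
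\emph{Step 2: the decomposition.} By Naimark's theorem, $\Lambda_m=V^\dagger\Pi_mV$ for an isometry $V$ and mutually orthogonal projections $\Pi_m$. For a set $U$ of positions and $a\in\cX^U$, define an isometry $S_{U,a}$ on $\cH^{\otimes n}$ as follows. Append the canonical purification $\psi_a$ of $\bigotimes_{j\in U}\rho^{a_j}$. Exchange the systems in $U$ with the half of $\psi_a$ that carries this state. Then apply $V$ to the resulting $n$ systems. Only the appended vector depends on $a$, so
\begin{equation}\label{eq:overlap}
S_{U,a}^\dagger S_{U,b}=\lambda_{ab}\one,\qquad\lambda_{ab}:=\langle\psi_a|\psi_b\rangle\ge\lambda^{|U|}.
\end{equation}
Write $S_{U,m}$ for $S_{U,a}$ with $a=\bu_m|_U$. If $U\supset J_m$, this isometry restores the original state $\rho^{\bu_m}$ before $V$ is applied. Hence, with $N_{U,m}=(\one-\Pi_m)S_{U,m}A_m$,
\begin{equation}\label{eq:norms}
\|\Pi_kS_{U,m}A_m\|_2^2=q_m\Tr[\rho^{\bu_m}\Lambda_k],\qquad\|N_{U,m}\|_2^2=q_m\eps_m .
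\end{equation}

For messages $m,k$, take $U=J_m\cup J_k$, $a=\bu_m|_U$ and $b=\bu_k|_U$. Set $Y_{mm}=0$ and
\[
Y_{mk}=\lambda_{ab}^{-1}S_{U,m}^\dagger\Pi_mS_{U,k}A_k\quad(m\ne k),\qquad
\tilde Z_{mk}=\lambda_{ab}^{-1}N_{U,m}^\dagger N_{U,k}\quad(\text{all }m,k).
\]
For $m\ne k$ we have $\one=\Pi_m+\Pi_k+(\one-\Pi_m)(\one-\Pi_k)$. Inserting this between the two isometries in \eqref{eq:overlap} gives
\[
A_mA_k=A_mY_{mk}+Y_{km}^\dagger A_k+\tilde Z_{mk}.
\]
So \eqref{eq:gram} holds if $Z$ is $\tilde Z$ with its diagonal blocks removed. Taking the block diagonal part does not increase the trace norm, so $\|Z\|_1\le2\|\tilde Z\|_1$.

\medskip
\emph{Step 3: the norms.} By \eqref{eq:overlap} and \eqref{eq:norms}, for $m\ne k$,
\[
\|Y_{mk}\|_2^2\le\lambda^{-2|J_m|-2|J_k|}\beta^{|J_k|}p_k\Tr[\rho^{\bu_k}\Lambda_m]\le\big(\kappa^{|J_m|}+\kappa^{|J_k|}\big)p_k\Tr[\rho^{\bu_k}\Lambda_m].
\]
Summing and using \eqref{eq:charge} gives $\|Y\|_2^2\le\sum_m\kappa^{|J_m|}c_m\le\Sigma$.

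To bound $\tilde Z$, let $t_J$ be the sum of $q_m\eps_m$ over the messages with $J_m=J$. Fix sets $J,J'$, put $U=J\cup J'$, and fix $a,b\in\cX^U$. Consider the submatrix of $\tilde Z$ with rows $\{m:J_m=J,\ \bu_m|_U=a\}$ and columns $\{k:J_k=J',\ \bu_k|_U=b\}$. Let $t_{J,a}$ and $t_{J',b}$ be the sums of $q_m\eps_m$ over these two sets. The submatrix equals $\lambda_{ab}^{-1}N^\dagger N'$, where $N$ and $N'$ are the block rows formed from the corresponding operators $N_{U,m}$. By H\"older's inequality and \eqref{eq:norms}, its trace norm is at most $\lambda^{-|U|}\sqrt{t_{J,a}t_{J',b}}$.

By the Cauchy--Schwarz inequality, the sum of these bounds over $a$ and $b$ is at most $(d/\lambda)^{|U|}\sqrt{t_Jt_{J'}}$. Summing over $J,J'$ and using the same inequality once more, we find
\[
\|\tilde Z\|_1\le\Big(\sum_J(d/\lambda)^{|J|}\sqrt{t_J}\Big)^2\le\sum_{J:\,\nu(J)>0}\frac{(d/\lambda)^{2|J|}\,t_J}{\nu(J)}\le\Sigma .
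\]
The last step uses $q_m\eps_m\le\beta^{|J_m|}c_m$. Step 1 now gives a decoder with weighted error at most $8\Sigma$. \qed

\end{document}
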